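# OPTIMIZATION ON AN IMPLICIT MANIFOLD FROM INTEGER LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dreisigmeyer's simplicial continuation direct search minimizes a function on a $K$-dimensional manifold defined by $N$ equations. It finds the manifold through an integer label, the number of constraints that are nonnegative at a point. Its convergence theorem gives no rate, needs an infinite subroutine for each trial point, and rests on a labeling assumption that can fail when $N\ge2$. We give a deterministic frame method that uses the same labels and removes these restrictions. We assume a feasible starting point, a bounded initial gap, bounded Lipschitz first derivatives (the Jacobian being Lipschitz in the Frobenius norm) and uniformly full rank. For $\varepsilon\le cN^{-6}$ the method comes within $\varepsilon$ of an $\varepsilon$-stationary point using $O(K\varepsilon^{-2})$ objective values and $O((K\sqrt N+N)\log(2N)\,\varepsilon^{-2})$ labels. If also $K\ge C\varepsilon^{-2}\log(1/\varepsilon)$, no deterministic method can improve this label count by more than a factor $O(\log^{3/2}(2N))$.

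**Key words:** Derivative-free optimization, equality constraints, integer labeling, oracle complexity

**AMS subject classifications:** 90C56, 90C60, 68Q25

## 1 Introduction

Let $n=N+K$ with $N,K\ge1$, and consider

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{subject to}\qquad g(x)=0,\tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^N$. Write $\mathcal M=g^{-1}(0)$, let $J$ be the Jacobian of $g$, and let $\operatorname{grad}f(x)$ be the projection of $\nabla f(x)$ onto $\ker J(x)$. We may evaluate $f$, but all we can observe about $g$ is the *label*

$$l(x)=\#\{i: g_i(x)\ge0\}.\tag{1.2}$$

A label gives neither the size of any constraint nor the identity of the negative ones.

Dreisigmeyer [8] combined these labels with the continuation method of Allgower and Schmidt [1]. For $\mathcal C^2$ data, compact $\mathcal M$ and $J$ of full rank, his Theorem 5.2 states that the cluster points of the quasi-minimal iterates are stationary. Each trial point is obtained as a limit of completely labeled $N$-faces, that is, faces whose vertices carry all the labels $0,\dots,N$. Besides two general position assumptions, the construction assumes that every small $N$-face meeting $\mathcal M$ in one point is completely labeled. Full rank does not imply this. For $g(x)=(x_1,x_2)$, take the triangle in the $(x_1,x_2)$-plane with vertices $t(2,-1)$, $t(-1,2)$, $t(-1,-1)$. It meets $\mathcal M$ only at its barycenter, yet its labels are $1,1,0$ for every $t>0$.

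Other derivative-free methods for (1.1) use more information. The augmented Lagrangian method of Lewis and Torczon [14] and the recent penalty methods [2, 5] need the values of $g$. Riemannian direct search [7, 12] is supplied with tangent spaces and a retraction. So is the finite-difference method of Taminiau, Massart and Grapiglia [17], which needs $O(K\varepsilon^{-2})$ objective values. Binary constraints are handled by classification surrogates in [3]. Lower bounds for unconstrained problems are proved in [6] and, for function value oracles, in [16, 18]. We know of no earlier complexity bound for (1.1) with the oracle (1.2).

We assume the following for some $\kappa\ge2$, where $\mathcal U=\{x:\operatorname{dist}(x,\mathcal M)<1/\kappa\}$.

**A1:** On $\mathcal U$, $f$ and $g$ are $\mathcal C^1$, $\|\nabla f\|\le\kappa$, and $\nabla f$ and $J$ are $\kappa$-Lipschitz, the latter in the Frobenius norm.

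**A2:** On $\mathcal U$, the $N$ singular values of $J$ lie in $[1/\kappa,\kappa]$.

**A3:** A point $x_0\in\mathcal M$ is given, and $f(x_0)-\inf_{\mathcal M}f\le\kappa$.

Every problem treated in [8] satisfies A1–A3 for some $\kappa$. We call $\hat x$ an *$\varepsilon$-solution* if some $x^*\in\mathcal M$ satisfies

$$\|\hat x-x^*\|\le\varepsilon,\qquad\|\operatorname{grad}f(x^*)\|\le\varepsilon,\qquad f(x^*)\le f(x_0).$$

Let $\mathcal Q$ be the least worst-case number of labels with which a deterministic method can find an $\varepsilon$-solution under A1–A3. Our main result is that, for $\varepsilon\le cN^{-6}$ and $K\ge C\varepsilon^{-2}\log(1/\varepsilon)$,

$$c\,\frac{K\sqrt N}{\sqrt{\log 2N}}\,\varepsilon^{-2}\ \le\ \mathcal Q\ \le\ C\,K\sqrt N\log(2N)\,\varepsilon^{-2}.\tag{1.3}$$

Here and below, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. The upper bound holds for every $K$ if $K\sqrt N$ is replaced by $K\sqrt N+N$. The method attaining it uses $O(K\varepsilon^{-2})$ objective values, the same order as [17], although the manifold is unknown. It also yields stationary cluster points under A1–A3 alone, with $\kappa$ unknown.

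The square root arises because trial points need not be moved onto $\mathcal M$. It suffices to know how such a move would change $f$, and this can be read from the integral of the label along two lines.

Section 2 builds charts of $\mathcal M$ from labels, and section 3 describes two measurements made in a chart. The method is stated in section 4 and analyzed in section 5. Section 6 proves the lower bound, and section 7 discusses what remains open.

## 2 Charts from labels

We first recover the normals of the $N$ hypersurfaces. We use two facts from [4, 11]. Sets formed by a fixed Boolean rule from $k$ halfspaces in $\mathbb R^n$ have VC dimension $D=O(nk\log 2k)$. For any probability measure, some $O(Dp^{-1}\log(2/p))$ points meet every such set of measure at least $p$. Both facts persist if all the sets are intersected with a fixed ball.

**Lemma 2.1** *Let $0<\theta\le\kappa^{-2}/2$. There is $\tau_0=c\theta^3/(nN^5)$ with the following property. Given a point $\hat x$ within $\tau_0$ of some $x^*\in\mathcal M$, one can find the normals $a_i=\nabla g_i(x^*)/\|\nabla g_i(x^*)\|$, up to their order and an error $\theta$ in each, from $CnN^2\theta^{-1}\log^2(2N/\theta)$ labels taken in $\mathcal U$.*

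PROOF. For an $N\times n$ matrix $A'$ with unit rows $a_j'$, let $l_{A'}(v)=\#\{j:a_j'\cdot v\ge0\}$. Let $A$ have rows $a_i$. Its singular values are at least $\kappa^{-2}$, so $\|a_i\pm a_j\|>2\theta$ for $i\ne j$. Give $\mathbb R^n$ the standard Gaussian measure and put $p=\theta/(48N)$.

Suppose no row of $A'$ is within $\theta$ of $a=a_i$. We claim that $l_A\ne l_{A'}$ on a set of measure at least $p$. Write $v=ta+v^\perp$ with $v^\perp\perp a$ and $0<t<t_0=\theta/(8N)$, and let $v'=-ta+v^\perp$. A unit vector $b$ with $b\cdot a\ge0$ and $\|b-a\|\ge\theta$ has a component orthogonal to $a$ of length at least $\theta/\sqrt2$. Hence $|b\cdot v^\perp|\le t_0$ has probability at most $2t_0/\theta$.

Apply this to the $a_j$ with $j\ne i$, suitably signed, and to the $a'_j$ with $a_j'\cdot a\ge0$. With probability at least $1/2$ over $v^\perp$, none of their hyperplanes separates $v$ from $v'$. The other rows of $A'$ satisfy $a_j'\cdot v<a_j'\cdot v'$. Thus

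$$l_A(v)-l_A(v')=1,\qquad l_{A'}(v)-l_{A'}(v')\le0,$$

and the two labelings differ at $v$ or at $v'$. Reflection preserves the measure, so they differ on a set of measure at least $t_0/6=p$.

Put $\omega=p/(8N)$ and $R_0^2=4n/p$. Call $v$ *clear* of $A'$ if $|a_j'\cdot v|>\omega$ for all $j$. In the situation above, the set

$$\{v:\ \|v\|\le R_0,\ v\text{ is clear of }A\text{ and }A',\ l_A(v)\ne l_{A'}(v)\}$$

has measure at least $p-n/R_0^2-2N\omega=p/2$. Within the ball it is described by $4N$ halfspaces. So one set $V$ in the ball, of the size stated in the lemma, meets all such sets.

Take the labels at $\hat x+sv$ for $v\in V$, where $s=\omega/(4\kappa^2R_0^2)$, and let $\tau_0=s\omega/2$. By Taylor's theorem,

$$\left|\frac{g_i(\hat x+sv)}{\|\nabla g_i(x^*)\|}-s\,a_i\cdot v\right|\le\tau_0+\frac{\kappa^2}2(2sR_0)^2=s\omega .$$

So the observed label equals $l_A(v)$ whenever $v$ is clear of $A$. Return any matrix $A'$ with unit rows that has this property. By the choice of $V$, each $a_i$ is within $\theta$ of a row of $A'$. These rows are distinct because $\|a_i-a_j\|>2\theta$. □

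Now fix

$$m=\lceil\sqrt N\rceil+1,\quad\Lambda=2\kappa^3+2,\quad\delta=\frac1{3\Lambda N},\quad\eta=\frac{\delta}{\sqrt N},\quad R=c_1\eta,\quad\theta=\frac R{\sqrt N},$$

where $c_1=c_1(\kappa)$ is small. Note that $\delta\Lambda\sqrt N\le1/m$.

Let $A'$ be the matrix found in Lemma 2.1. Reordering the $g_i$ does not affect labels, so we may assume $\|A'-A\|\le R$. Let $B$ be the pseudoinverse of $A'$, so that $\|B\|\le2\kappa^2$. Let the columns of $Z$ be an orthonormal basis of $\ker A'$. For $u\in\mathbb R^K$ and $y\in\mathbb R^N$ with $\|u\|,\|y\|\le3R$, define the *chart* $X$ and the functions $P$ and $G$ by

$$X(u,y)=\hat x+Zu+By,\qquad P=f\circ X,\qquad G_i=\frac{g_i\circ X}{\|\nabla g_i(x^*)\|}.$$

The image of $X$ lies in $\mathcal U$, and $l(X(u,y))$ counts the nonnegative entries of $G(u,y)$.

**Lemma 2.2** *For $\|u\|\le3R$, the equation $G(u,y)=0$ has a unique solution $y=\varphi(u)$ in the chart, and $\|\varphi(u)\|\le R$. With $F(u)=P(u,\varphi(u))$, the following hold.*

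1. *If $r=y-\varphi(u)$, then $\|G(u,y)-r\|_\infty\le\delta\|r\|_\infty$.*
2. *$\|D\varphi\|_F\le1$, and both $D\varphi$ (in the Frobenius norm) and $\nabla F$ are $C$-Lipschitz.*
3. *$\|\operatorname{grad}f(X(u,\varphi(u)))\|\le\|\nabla F(u)\|$.*
4. *$\|\varphi(0)\|+|F(0)-f(x^*)|\le C\|\hat x-x^*\|$.*
5. *From $N+1$ values of $f$ one can compute $\lambda\in\mathbb R^N$ with $\|\lambda\|\le\Lambda-1$ and $\|\lambda-\nabla_yP\|\le1/m$ throughout the chart.*

PROOF. Since $A'Z=0$ and $A'B=I$, both $\|D_uG\|$ and $\|D_yG-I\|$ are at most $CR\le\eta$. Also $\|G(u,0)\|\le\kappa^2\|\hat x-x^*\|+\eta\|u\|\le R/2$. Hence $y\mapsto y-G(u,y)$ is a contraction of the ball of radius $3R$, and its fixed point satisfies $\|\varphi(u)\|\le2\|G(u,0)\|$. This proves the first assertion and item 4. Item 1 follows from $\|G(u,y)-r\|\le\eta\|r\|$.

For item 2, use $D\varphi=-(D_yG)^{-1}D_uG$, $\nabla F=\nabla_uP+D\varphi^T\nabla_yP$, and $\|M_1M_2\|_F\le\|M_1\|\|M_2\|_F$. For item 3, the tangent space is the range of $Z+BD\varphi$. This matrix shortens no vector, since the ranges of $Z$ and $B$ are orthogonal. For item 5, take forward differences of $P(0,\cdot)$ at $0$ with step $R/\sqrt N$. The error is at most $CR\le1/m$ throughout the chart, and $\|\nabla_yP\|\le2\kappa^3$. □

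## 3 Two measurements in a chart

Fix $(u,y)$ in a chart and a tolerance $\tau>0$, and call $r=y-\varphi(u)$ the *residual*. We assume

$$\|r\|+\tau\le cR/N.\tag{3.1}$$

All vectors $y'$ queried below are within $CN(\|r\|+\tau)$ of $\varphi(u)$, so they stay in the chart. We abbreviate $l(X(u,y'))$ to $l[y']$, write $\mathbf 1=(1,\dots,1)$, and put

$$\mathcal L=\log\bigl(2N(1+\|r\|/\tau)\bigr).$$

Both measurements begin by bounding $r$. Try $t=\tau,2\tau,4\tau,\dots$ until $l[y+t\mathbf 1]=N$ and $l[y-t\mathbf 1]=0$. By Lemma 2.2(1), this test succeeds once $t\ge2\|r\|_\infty$, and success implies $\|r\|_\infty\le t+\delta(\|r\|_\infty+t)$. Thus $C\mathcal L$ labels give a number $b=2t$ with

$$\|r\|_\infty\le b\le2\tau+8\|r\|_\infty.\tag{3.2}$$

**Lemma 3.1 (Locate)** *From $CN\mathcal L$ labels one can compute a point $\mathtt{LOCATE}(u,y,\tau)$ within $\tau$ of $\varphi(u)$.*

PROOF. For each $i$, query $y+2b(\mathbf 1-e_i)$. By Lemma 2.2(1), every $G_j$ with $j\ne i$ is positive there, so the label reveals whether $G_i\ge0$. If it is, then $r_i\ge-3\delta b\ge-b/2$. If not, then $r_i\le b/2$. Shifting each $y_i$ by $b/4$ in the appropriate direction replaces the bound $b$ by $3b/4$. Repeat until $b\le\tau/\sqrt N$. □

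The second measurement estimates one linear function of $r$, and is much cheaper. Approximating a sum by threshold counts on a geometric grid is a standard device (see, e.g., [10]). Here the weights are imposed through the direction of the query line.

**Lemma 3.2 (Weigh)** *From $Cm\mathcal L$ labels one can compute a number $\mathtt{WEIGH}(u,y,\tau)$ within $C(\|r\|/m+\tau)$ of $\lambda\cdot r$.*

PROOF. Add $N^{-1/2}\mathbf 1$ to the positive and negative parts of $\lambda$. This writes $\lambda$ as a difference of two vectors $w$ with $w_i\ge N^{-1/2}$ and $\|w\|\le\Lambda$. It suffices to estimate $w\cdot r$ for such a $w$. Let $v_i=1/w_i$, and for $t>0$ put

$$H(t)=l[y+tv]+l[y-tv]-N.$$

Then $H=\sum_iH_i$, where $H_i\in\{-1,0,1\}$ is the contribution of the $i$th constraint.

Put $\xi_i=w_ir_i$ and $\nu_i=\delta w_i\|r\|_\infty$. By Lemma 2.2(1), $w_iG_i(u,y\pm tv)$ is within $\nu_i+t/m$ of $\xi_i\pm t$. Therefore

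$$H_i(t)=\begin{cases}\operatorname{sign}\xi_i&\text{if }(1+1/m)t<|\xi_i|-\nu_i,\\0&\text{if }(1-1/m)t>|\xi_i|+\nu_i.\end{cases}$$

Take $t_0=0$, $t_1=\tau/N$ and $t_{k+1}=(1+1/m)t_k$ for $k\ge1$, stopping at the first $t_k\ge\Lambda b$. By (3.2) there are at most $Cm\mathcal L$ nodes. Return $\sum_k(t_k-t_{k-1})H(t_k)$.

The contribution of $H_i$ is the integral over $t>0$ of a step function bounded by $1$. This function equals $\operatorname{sign}\xi_i$ for $t<(|\xi_i|-\nu_i)(1+1/m)^{-2}-t_1$, and vanishes for $t>(|\xi_i|+\nu_i)/(1-1/m)$. Its integral is therefore within $C(|\xi_i|/m+\nu_i+t_1)$ of $\xi_i$. Sum over $i$, using $\sum|\xi_i|\le\Lambda\|r\|$ and $\sum\nu_i\le\delta\Lambda\sqrt N\|r\|\le\|r\|/m$. □

## 4 The general procedure

The method keeps a matrix $S\approx D\varphi(u)$ and uses it to place a frame of $K$ trial points near $\mathcal M$. It recomputes $S$ only once in $m$ steps, and in between it corrects the objective values with `WEIGH`. The balance between rare full updates and frequent cheap ones resembles that in variance reduction [9], although nothing here is random.

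Let $\alpha=c_2\varepsilon$, with $c_2=c_2(\kappa)\le1$ small. Put $h=\alpha/\sqrt K$ and $\tau_1=\min(\tau_0,\alpha^2)/(2\kappa^2)$.

**Algorithm 4.1 (Label Frame Method)**

**Step 0:** Set $\hat x=x_0$.

**Step 1:** Build the chart at $\hat x$ and its vector $\lambda$. Set $u=0$, $y=0$, $S=0$ and $k=0$.

**Step 2:** Replace $y$ by $\mathtt{LOCATE}(u,y,h^2)$.

**Step 3:** If $m$ divides $k$, *refresh* $S$: for $j=1,\dots,K$, replace its $j$th column by
$$\bigl(\mathtt{LOCATE}(u+he_j,\,y+hSe_j,\,h^2)-y\bigr)/h.$$

**Step 4:** For $j=1,\dots,K$, let $u_j=u+he_j$ and $y_j=y+hSe_j$, and compute
$$\gamma_j=\bigl(P(u_j,y_j)-\mathtt{WEIGH}(u_j,y_j,h^2)-P(u,y)\bigr)/h.$$

**Step 5:** If $\|\gamma\|\le\varepsilon/2$, return $X(u,y)$. Otherwise *move*: with $s=-\alpha\gamma/\|\gamma\|$, set $u\leftarrow u+s$, $y\leftarrow y+Ss$ and $k\leftarrow k+1$.

**Step 6:** If $\|u\|<R$, go to Step 2. Otherwise set $\hat x=X(u,\mathtt{LOCATE}(u,y,\tau_1))$ and go to Step 1.

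## 5 Convergence analysis

Assume A1–A3 and $\varepsilon\le cN^{-6}$. The constants in the next lemma do not depend on $c_2$.

**Lemma 5.1** *Every call of `LOCATE` or `WEIGH` satisfies (3.1). In Step 4,*

$$\|S-D\varphi(u)\|_F\le Cm\alpha\qquad\text{and}\qquad\|\gamma-\nabla F(u)\|\le C\alpha .$$

PROOF. We argue by induction over the calls. Each chart is built at a point within $\min(\tau_0,\alpha^2)$ of $\mathcal M$, so section 2 applies and $\|\varphi(0)\|\le C\alpha^2$.

Just after a refresh, each column of $S-D\varphi(u)$ has norm at most $Ch$, so the Frobenius error is at most $C\alpha$. Each move adds at most $C\alpha$. The error is thus at most $Cm\alpha$ until the next refresh. Before the first refresh in a chart it is at most $1$.

It follows that the residual passed to `LOCATE` in Steps 2 and 6 has norm at most $Cm\alpha^2$. The residuals $r_j$ of the frame points in Steps 3 and 4 satisfy

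$$\|r_j\|\le h\|(S-D\varphi(u))e_j\|+Ch^2.\tag{5.1}$$

All residuals and tolerances are therefore at most $C\alpha$. Since $R/N=cN^{-5/2}$, (3.1) holds.

By Lemma 2.2(5), $P(u_j,y_j)-F(u_j)$ is within $\|r_j\|/m$ of $\lambda\cdot r_j$. Also $|P(u,y)-F(u)|\le Ch^2$. Lemma 3.2 now gives

$$|\gamma_j-\partial_jF(u)|\le C\Bigl(h+\frac{\|r_j\|}{mh}\Bigr).$$

Take the Euclidean norm over $j$ and use (5.1). □

**Theorem 5.2** *Under A1–A3 and for $0<\varepsilon\le cN^{-6}$, Algorithm 4.1 returns an $\varepsilon$-solution. It evaluates only at points of $\mathcal U$. It uses at most $CK\varepsilon^{-2}$ values of $f$ and at most*

$$C\,(K\sqrt N+N)\log(2N)\,\varepsilon^{-2}$$

*labels.*

PROOF. By Lemma 5.1, a move decreases $F$ by at least $\alpha\varepsilon/2-C\alpha^2\ge\alpha\varepsilon/4$, if $c_2$ is small. By Lemma 2.2(4), a change of chart increases the current value of $F$ by at most $C\alpha^2\le\alpha\varepsilon/8$. At least $R/\alpha\ge1$ moves are made in a chart before it is changed. The first value of $F$ is $f(x_0)$, and all its values are values of $f$ on $\mathcal M$.

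Hence there are at most $8\kappa/(\alpha\varepsilon)\le C\varepsilon^{-2}$ moves and at most $CN^{3/2}/\varepsilon$ charts. At termination, $x^*=X(u,\varphi(u))$ is within $2\kappa^2h^2\le\varepsilon$ of the output. It satisfies $f(x^*)\le f(x_0)$ and $\|\operatorname{grad}f(x^*)\|\le\varepsilon/2+C\alpha\le\varepsilon$.

We use $K+1$ values of $f$ per frame and $N+1$ per chart, which gives the first bound.

To count labels, set aside the first refresh in each chart. In every other execution of Step 3 or 4, (5.1) shows that the average of $\|r_j\|/h^2$ over $j$ is at most $Cm$. By concavity, the average of $\mathcal L$ is at most $C\log2N$. So Step 4 costs $CmK\log2N$ labels. A refresh costs $CNK\log2N$ labels and occurs once in $m$ moves. Step 2 costs $CN\log(2NK)$ labels, which is at most $C(K\sqrt N+N)\log2N$, as one sees by separating $K\le N$ from $K>N$. These costs add up to the stated bound.

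In each chart, Step 1, the first refresh and Step 6 together cost at most

$$Cn\bigl(N^4\log^2(2N)+N\log(1/\varepsilon)\bigr)$$

labels. Multiplying by $CN^{3/2}/\varepsilon$ and using $N^6\le1/\varepsilon$ gives at most $Cn\varepsilon^{-2}$. □

The conclusion of [8, Theorem 5.2] now follows for a finite procedure, under weaker assumptions.

**Corollary 5.3** *There is a deterministic method that uses only labels and values of $f$, needs no problem constants, and produces each iterate $z_j$ after finitely many evaluations. If A1–A3 hold for some $\kappa$, then $z_j$ is a $2^{-j}$-solution for all integers $j\ge\kappa$, and every cluster point of $(z_j)$ is a stationary point of $f$ on $\mathcal M$.*

PROOF. For $j=2,3,\dots$, run Algorithm 4.1 from $x_0$ with $j$ in place of $\kappa$ and with $\varepsilon=\min(2^{-j},c(j)N^{-6})$. Let $z_j$ be its output. If a step cannot be carried out, or the bounds of Theorem 5.2 are exceeded, abandon the run and set $z_j=x_0$. Assumptions A1–A3 persist when $\kappa$ increases, so the theorem applies for $j\ge\kappa$. Finally, $\mathcal M$ is closed and $\operatorname{grad}f$ is continuous on it. □

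## 6 A lower bound

In this section all constants are absolute, and the notation of sections 2–5 is no longer in force.

**Theorem 6.1** *Let $0<\varepsilon\le c/\sqrt N$ and $K\ge C\varepsilon^{-2}\log(1/\varepsilon)$. Any deterministic method that finds an $\varepsilon$-solution of every problem satisfying A1–A3 with $\kappa=2$ needs at least*

$$cK\sqrt{N/\log(2N)}\;\varepsilon^{-2}$$

*labels in the worst case. This holds even if $f$ is a known linear function, $g$ is $\mathcal C^\infty$ and, when $N\ge2$, $\mathcal M$ is compact.*

Theorems 5.2 and 6.1 together give (1.3).

We use a randomly rotated chain with a soft projection, following Carmon, Duchi, Hinder and Sidford [6]. Xia and Yuan [18] also analyze a chain in which each link requires finding a hidden direction from function values. The additional factor $\sqrt{N/\log2N}$ comes from masking each constraint with a large random term. The masks nearly cancel in the objective, and they are replaced before the labels can reveal them.

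### 6.1 A lemma on random slabs

The following lemma says that a large random mask leaves room for a perturbation that changes no answers. The path in its proof freezes constraints as they become tight, an idea taken from Lovett and Meka [15].

**Lemma 6.2** *Fix $p_1,\dots,p_q\in\mathbb R^d$, $\theta_1,\dots,\theta_q\in\mathbb R$ and $\mu>0$. Let*

$$\mathcal C(z)=\{w:\ |w\cdot p_k|\le|\theta_k-\mu\,z\cdot p_k|\ \text{ for all }k\}.$$

*For independent standard Gaussian vectors $a$ and $z$,*

$$\mathbb E\exp\bigl(\operatorname{dist}(a,\mathcal C(z))^2/4\bigr)\le e^{2q/\mu}.$$

PROOF. Define a path $w(s)$, $0\le s\le1$, starting at $0$. Its velocity is the projection of $a$ onto the orthogonal complement of the *frozen* vectors $p_k$. Initially none is frozen. Whenever the path is about to violate an inequality, freeze the corresponding $p_k$, taking the smallest index first. The path stays in $\mathcal C(z)$.

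Let $k_1,\dots,k_\nu$ be the frozen indices, with freezing times $0\le s_1\le\dots\le s_\nu\le1$. A newly frozen vector is not orthogonal to the current velocity, so the $p_{k_j}$ are linearly independent. Let $b_1,\dots,b_\nu$ be their Gram–Schmidt orthonormalization. Then $w(s)\cdot b_j=s_j\,a\cdot b_j$ for $s\ge s_j$, and

$$\|a-w(1)\|^2\le\sum_j(a\cdot b_j)^2.$$

Let $\Gamma_{ji}=p_{k_j}\cdot b_i$, an invertible lower triangular matrix. Tightness at the freezing times says that, for some choice of signs,

$$\mu\sum_{i\le j}\Gamma_{ji}\,(z\cdot b_i)=\theta_{k_j}\pm\sum_{i\le j}\Gamma_{ji}\,s_i\,(a\cdot b_i),\qquad j=1,\dots,\nu.$$

Fix $a$, the indices and the signs. These equations put the standard Gaussian vector $(z\cdot b_i)_i$ in an affine image of the simplex of possible times. The simplex has volume $1/\nu!$, and the determinant of the map has modulus $\prod_i|a\cdot b_i|/\mu^\nu$. So the event has probability at most

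$$\frac1{\nu!}\prod_{i=1}^\nu\frac{|a\cdot b_i|}{\mu\sqrt{2\pi}}.$$

There are at most $(2q)^\nu$ choices of indices and signs. For each fixed choice the $a\cdot b_i$ are independent standard normal variables, and such a variable $Y$ has $\mathbb E|Y|e^{Y^2/4}=4/\sqrt{2\pi}$. The expectation in the lemma is therefore at most $\sum_\nu(4q/(\pi\mu))^\nu/\nu!\le e^{2q/\mu}$. □

### 6.2 The hard problems

Let $m=\lceil\sqrt{N/\log2N}\,\rceil$, so that $m\le2.5\sqrt N$ and $m^2\log 2N\le4N$. Let $T=4m(E+1)$, where the integer $E\ge1$ is chosen below, with $T\ge7N$. Put $d=\lfloor(K-1)/2\rfloor$ and write

$$\zeta=(s,u,p)\in\mathbb R\times\mathbb R^{K-1-d}\times\mathbb R^d.$$

Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $\psi$ takes values in $[0,1]$, is $0$ on $[-\frac14,\frac14]$, and is $1$ outside $(-\frac12,\frac12)$.
- $\Psi$ is bounded, nondecreasing and $0$ on $[-\frac18,\frac18]$, and $\Psi'(t)\ge1$ for $\frac14\le|t|\le\frac12$.
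- $\Phi$ is bounded, and $\Phi(t)=t$ on $[-\frac12,\frac12]$.
- $\beta$ takes values in $[0,1]$, is $1$ on $[-\frac14,\frac14]$, and is supported in $(-\frac12,\frac12)$.
- $\sigma\ge0$, $|\sigma'|\le1$, and $\sigma(t)=|t|$ for $|t|\ge\frac14$.

Let $\vartheta:[0,\infty)\to[0,5]$ be smooth and concave, equal to the identity on $[0,4]$ and constant on $[6,\infty)$. For $r\ge1$, in any dimension, put

$$Q_r(p)=r^2\int_0^{\|p\|/r}\vartheta(t)\,dt,\qquad\rho_r=\nabla Q_r,\qquad\rho=\rho_1.$$

The map $\rho_r$ is the identity on the ball of radius $4r$, and $4r\le\|\rho_r\|\le5r$ outside it. Also $\|D\rho_r\|\le1$ and $\|D^2\rho_r\|\le C/r$. By concavity, $\rho(p)$ equals $\rho_r(p)$ times a number in $[0,1]$.

The hidden data are orthonormal vectors $v_t\in\mathbb R^{K-1-d}$ and vectors $a_t,w_{it},z_{ie}\in\mathbb R^d$, for $1\le t\le T$, $1\le i\le N$ and $1\le e\le E$. A bar denotes an average over $i$. We will arrange that

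$$0.9\le\|a_t\|\le1.1,\quad\|w_{it}\|,\|z_{ie}\|\le2,\quad\|\bar w_t-a_t\|\le0.1,\quad m\|\bar z_e\|\le5.\tag{6.1}$$

Choose a small constant $c_0$ and then, in order, large constants $A_1,A_2,A_3$. Put $L=A_3\sqrt T$, $\xi_0=1$ and $\xi_t=v_t\cdot\rho_L(u)$. Define

$$\begin{aligned}\phi_i(\zeta)={}&A_1\Bigl[\sigma(s-1)+\sum_{t=1}^T\psi(\xi_t)\bigl(\sigma(s-t-1)-\sigma(s-t)\bigr)\Bigr]\\&+A_2\sum_{t=1}^T\Psi(\xi_t)+\sum_{t=1}^{T-1}\psi(\xi_{t+1})\Phi(\xi_t)+c_0Q_L(u)+Q_1(p)\\&+\sum_{t=1}^T\beta(s-t)\Bigl[c_0\,\psi(a_t\cdot\rho(p))\,\Phi(\xi_t)-\psi(\xi_{t-1})\,w_{it}\cdot\rho(p)\Bigr]\\&+c_0m\sum_{e=1}^E\beta\Bigl(\frac s{4m}-e\Bigr)\,z_{ie}\cdot\rho_m(p).\end{aligned}\tag{6.2}$$

The first line draws $s$ to the first index $t$ for which $\xi_t$ is small. The third line then draws $p$ toward $a_t$, which exposes $v_t$. The last line is the mask.

**Lemma 6.3** *Under (6.1), we have $\phi_i(0)=A_1$, $\|\nabla\phi_i\|\le C\sqrt T$, $\|\nabla^2\phi_i\|\le C$, and*

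$$\bar\phi(\zeta)\ge A_1\sigma(s-1)+c_0Q_L(u)+Q_1(p)-CT.\tag{6.3}$$

*Moreover, $\|\nabla\bar\phi(\zeta)\|\ge c_0/4$ whenever $|\xi_T|\le1/8$.*

PROOF. Regard the first three lines of (6.2), without the $Q$ terms, as a function of $(s,\xi_1,\dots,\xi_T,p)$. It is bounded below by $A_1\sigma(s-1)-CT$, and its gradient has norm at most $C\sqrt T$. Its Hessian in $\xi$ is tridiagonal with bounded entries. At any point, only a bounded number of summands contribute to derivatives involving $s$ or $p$. Composition with $\rho_L$ adds at most $C\sqrt T/L$ to the Hessian.

The mask has gradient of norm at most $Cm\le C\sqrt T$ and a bounded Hessian. Its average over $i$ is bounded by $Cm$. The $Q$ terms obey the same derivative bounds. This proves the first assertions.

Now suppose that $\|\nabla\bar\phi\|<c_0/4$ and $|\xi_T|\le1/8$. The vector $\nabla_u\bar\phi-c_0\rho_L(u)$ has norm at most $C\sqrt T$, with $C$ independent of $A_3$. For large $A_3$ this forces $\|u\|<4L$, so $\xi_t=v_t\cdot u$ near $u$.

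If $\frac14\le|\xi_t|\le\frac12$, then $A_2\Psi'(\xi_t)$ dominates the other terms of $v_t\cdot\nabla_u\bar\phi$, which is impossible. If $|\xi_t|<\frac14$, then

$$v_t\cdot\nabla_u\bar\phi\ \ge\ \psi(\xi_{t+1})+c_0\,\beta(s-t)\,\psi(a_t\cdot\rho(p))-c_0/4,\tag{6.4}$$

where the first term is absent for $t=T$. So for $t<T$, $|\xi_t|<\frac14$ implies $|\xi_{t+1}|<\frac14$. Hence there is $t\le T$ with $|\xi_j|>\frac12$ for $j<t$ and $|\xi_j|<\frac14$ for $j\ge t$.

The first line of (6.2) then telescopes to $A_1\sigma(s-t)$. By (6.1), the other terms of $\partial_s\bar\phi$ are bounded independently of $A_1,A_2,A_3$. For large $A_1$ we get $|s-t|<\frac14$. Consequently

$$\|\rho(p)-D\rho(p)\bar w_t\|\le\|\nabla_p\bar\phi\|+Cc_0\le0.1,$$

where this $C$ depends only on the fixed functions. Thus $\|\rho(p)\|<4$, so $\rho$ is the identity near $p$, and $\|p-a_t\|\le0.2$. Then $a_t\cdot p>\frac12$, and (6.4) gives $v_t\cdot\nabla_u\bar\phi\ge3c_0/4$, a contradiction. □

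For a small constant $c_3$, let $\varrho=12\varepsilon/(c_0c_3)$, and choose $E$ so that $\varrho^{-2}/2\le T\le\varrho^{-2}$. The hypotheses of Theorem 6.1 allow this with $E\ge1$ and $T\ge7N$. They also give $d\ge CT\log T$ with $C$ as large as we wish. For $(\zeta,y)\in\mathbb R^K\times\mathbb R^N$, set

$$f(\zeta,y)=\frac1{\sqrt N}\sum_iy_i,\qquad g_i(\zeta,y)=y_i-\frac{c_3\varrho^2}{\sqrt N}\,\phi_i(\zeta/\varrho).\tag{6.5}$$

Start at the feasible point with $\zeta=0$, which does not depend on the hidden data.

By Lemma 6.3, for small $c_3$ the manifold is a graph whose derivative has norm at most $1$ and is $1$-Lipschitz, both in the Frobenius norm. On it $f$ equals $F(\zeta)=c_3\varrho^2\bar\phi(\zeta/\varrho)$, where $\nabla F$ is $1$-Lipschitz and $F(0)-\inf F\le1$. So A1–A3 hold with $\kappa=2$.

An $\varepsilon$-solution $(\hat\zeta,\hat y)$ satisfies

$$\|\nabla F(\hat\zeta)\|\le\sqrt2\,\varepsilon+\varepsilon<3\varepsilon.\tag{6.6}$$

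By Lemma 6.3, the point $\hat\zeta/\varrho$ must then have $|\xi_T|>1/8$. After rescaling, a query is a pair $(\zeta,Y)$, and its label is $\#\{i:Y_i\ge\phi_i(\zeta)\}$.

### 6.3 Proof of Theorem 6.1

Since $f$ is fixed, a deterministic method is a map from finite sequences of labels to the next query. We let it query its output repeatedly once it has stopped, and we extend it arbitrarily where it is undefined.

**Choosing the data.** Take $(v_t)$ to be a uniformly random orthonormal family. Independently, take the $a_t$ and $z_{ie}$ to be independent with law $\mathcal N(0,I/d)$. Call $t$ *guarded*, in *block* $e$, if $4me\le t<4me+m$ and $1\le e\le E$. There are $mE\ge T/8$ guarded indices. Let $q=\lfloor c_4md\rfloor\ge1$, with $c_4$ small. Let $\phi_i^t$ be (6.2) with $v_j$, $a_j$ and $w_{ij}$ set to zero for $j\ge t$.

We construct the $w_{it}$ and a history of queries and answers, initially empty, for $t=1,\dots,T$ in turn. If $t$ is not guarded, put $w_{it}=a_t$. If $t$ is guarded, make a *trial*: continue the method from the current history for $q$ queries $(\zeta_k,Y_k)$, answering according to the $\phi_i^t$. Writing $\zeta_k=(s_k,u_k,p_k)$, define

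$$\mathcal C_{it}=\Bigl\{w:\ |w\cdot\rho_m(p_k)|\le\tfrac12|Y_{ki}-\phi_i^t(\zeta_k)|\ \text{ whenever }|s_k-t|<\tfrac12\Bigr\},$$

$$D_{it}=\mathbb E_a\operatorname{dist}(a,\mathcal C_{it})^2,$$

where $a$ is a fresh $\mathcal N(0,I/d)$ vector. If $\bar D_t\le1/400$, *accept* the trial: append it to the history, and let $w_{it}$ be the projection of $a_t$ onto $\mathcal C_{it}$. Otherwise discard the trial and put $w_{it}=a_t$.

**At least half the trials are accepted.** Condition on $(v_t)$. A *record* lists the answers and the acceptance decisions of all trials. There are at most $(2(N+1)^q)^{mE}$ records, and each determines all the queries. Fix any record, and use its queries to define $\mathcal C_{it}$ and $D_{it}$.

If $t$ is in block $e$ and $|s_k-t|<\frac12$, then the third line of $\phi_i^t$ vanishes, and

$$Y_{ki}-\phi_i^t(\zeta_k)=\theta_{ki}-c_0m\,z_{ie}\cdot\rho_m(p_k).$$

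Here $\theta_{ki}$ is determined by the record and $(v_t)$. So $D_{it}$ is a function of $z_{ie}$ alone. Lemma 6.2, rescaled by $\sqrt d$ and with $\mu=c_0m/2$, and Jensen's inequality give

$$\mathbb E\,e^{dD_{it}/4}\le e^{4q/(c_0m)}.$$

Use convexity of the exponential within each block, and independence across the pairs $(i,e)$. This gives

$$\mathbb E\exp\Bigl(\frac d{4m}\sum_{i,t}D_{it}\Bigr)\le\exp\Bigl(\frac{4NEq}{c_0m}\Bigr),$$

where $t$ runs over the guarded indices. By Markov's inequality and a union bound, with probability at least $1/2$ every record satisfies

$$\frac d{4m}\sum_{i,t}D_{it}\le\frac{4NEq}{c_0m}+mE\bigl(q\log(N+1)+\log2\bigr)+\log2.$$

In particular, the record that actually occurs does. Since $m^2\log(N+1)\le4N$, the average of $\bar D_t$ over guarded $t$ is at most $Cq/(md)$. This is at most $1/800$ for small $c_4$. At least half the trials are then accepted, and the history has at least $qT/16$ queries.

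**The history is a true run.** We use two standard concentration inequalities [13]. A uniform unit vector $v\in\mathbb R^k$ satisfies $\mathbb P(|v\cdot x|>t\|x\|)\le2e^{-kt^2/2}$. A $1$-Lipschitz function of an $\mathcal N(0,I/d)$ vector deviates from its mean by more than $t$ with probability at most $2e^{-dt^2/2}$.

The trial at $t$, and its acceptance, depend only on the masks and on the $v_j,a_j$ with $j<t$. Conditionally on these, each $v_j$ with $j\ge t$ is a uniform unit vector in a space of dimension at least $d/2$, and each such $a_j$ keeps its law. Hence, outside an event of probability at most $CqT^2e^{-cd/T}$, every query of the trial at every guarded $t$ satisfies

$$|\xi_j|\le\tfrac18\quad\text{and}\quad|a_j\cdot\rho(p)|\le\tfrac14\qquad\text{for all }j\ge t.\tag{6.7}$$

For an accepted trial, the function $a\mapsto N^{-1}\sum_i\operatorname{dist}(a,\mathcal C_{it})$ is $1$-Lipschitz with mean at most $1/20$. So $\|\bar w_t-a_t\|\le0.1$, except with probability $2e^{-cd}$. Also $\|w_{it}\|\le\|a_t\|$, because $\mathcal C_{it}$ is closed, convex and contains $0$. The rest of (6.1) follows from concentration of the norms of $a_t$, $z_{ie}$ and $\sqrt N\bar z_e$.

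Since $q\le dT$, $N\le T$ and $d\ge CT\log T$, these failure probabilities sum to less than $1/4$. We can therefore fix data for which (6.1) and (6.7) hold and the history has at least $qT/16$ queries.

At a query of an accepted trial $t$, (6.7) gives

$$\phi_i(\zeta)-\phi_i^t(\zeta)=-\beta(s-t)\,\psi(\xi_{t-1})\,w_{it}\cdot\rho(p).$$

This vanishes unless $|s-t|<\frac12$. In that case its modulus is at most $|w_{it}\cdot\rho_m(p)|\le\frac12|Y_i-\phi_i^t(\zeta)|$. So every answer in the history is the true label for (6.5), and the history is the beginning of the method's run on that problem.

All its queries have $|\xi_T|\le1/8$, so none is an $\varepsilon$-solution. A correct method therefore makes at least $qT/16\ge cKm\varepsilon^{-2}$ queries before it stops.

**Compact manifolds.** For $N\ge2$, carry out the construction with $N-1$ constraints. Add a variable $\zeta_0$ and the constraint

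$$g_N=\frac{\|\zeta\|^2+\zeta_0^2-R_1^2}{2R_1},$$

and start at $\zeta=0$, $\zeta_0=R_1$. By (6.3), we can choose $R_1\ge5$, independently of the hidden data, so that $F(\zeta)\le F(0)$ implies $\|\zeta\|\le R_1/2$.

The manifold is now compact. On $\mathcal U$ we have $0.9\le\|\nabla g_N\|\le1.1$. Since $g_N$ does not involve $y$ and the graph in (6.5) has slope at most $1$, the singular values of $J$ lie in $[\frac12,2]$. Thus A1–A3 still hold with $\kappa=2$.

Over $\|\zeta\|\le R_1/2$, the manifold is locally a graph with squared slope at most $4/3$. So (6.6) holds with $\sqrt{7/3}$ in place of $\sqrt2$. The sign of $g_N$ is known in advance and conveys no information, so the same bound follows. □

## 7 Discussion

The labels of [8] suffice for equality constrained optimization without any assumption about completely labeled faces. In the range covered by (1.3), their deterministic cost is determined exactly in its order in $K$ and $\varepsilon$, and up to a factor $O(\log^{3/2}2N)$ in $N$.

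Our bounds count evaluations only. Lemma 2.1 uses a set of directions that is not given explicitly, and it solves a finite system of polynomial inequalities for which we claim no efficient algorithm. We have made no numerical tests and have not tried to optimize the threshold $N^{-6}$. The dependence on $N$ refers to the Frobenius normalization in A1. The optimal number of labels remains open for small $K$ and for randomized methods.
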